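# A Short Proof of the Limit Theorem for *k*-means Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** Clustering stability selects a model by comparing the clusterings obtained from different samples. For *k*-means, Shamir and Tishby showed that the mass on which two such clusterings disagree, scaled by the square root of the sample size, has an explicit limit distribution. Their proof combines empirical process theory, Pollard's formula for the Hessian of the objective, and a chain of geometric approximations. We give a short, self-contained proof under the same assumptions, for the actual algorithm and without global optimality. A single change of variables yields both the Hessian and the disagreement between two clusterings. The central limit theorem for the centroids then follows from a variance bound and an elementary inequality, which holds whenever the algorithm stops. We also correct two slips in the printed formulas.

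**Keywords** Clustering, Stability, *k*-means, Central Limit Theorem

## 1 Introduction

A common way to choose the number of clusters in a data set is to cluster several random samples, and to prefer the number for which the results agree best (see von Luxburg 2010 for a survey). Large samples raise a difficulty for this method. If the algorithm converges to a single solution, the disagreement tends to zero whether or not the number of clusters is sensible (Ben-David et al. 2006).

Shamir and Tishby (2008a, 2010) showed that the disagreement remains informative after rescaling. For *k*-means on samples of size $m$, the disagreement times $\sqrt m$ converges in distribution, and the limit is an integral over the cluster boundaries. They also treated other clustering frameworks, under conditions which include a central limit theorem for the parameters (Shamir and Tishby 2008b).

The proof in (Shamir and Tishby 2010) has three substantial ingredients. The Hessian of the objective is taken from (Pollard 1982). Asymptotic normality of the centroids comes from a general theorem on Z-estimators, whose hypotheses are checked using Donsker classes and VC dimension. Finally, the region between two random boundaries is approximated by means of inner and outer projections, truncation to a ball, and separate estimates of the resulting errors.

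In this paper, we replace these ingredients by two short arguments. The first is one deterministic limit, proved by dominated convergence, for an integral over the points which change cluster. One choice of integrand gives the Hessian, and another gives the disagreement. The second argument tests the output of the algorithm against the empirical gradient at nearby points. This removes the need for a bound on the empirical process which is uniform over a neighborhood. Beyond basic integration and probability, we use only the classical central limit theorem and Skorokhod's representation.

Both arguments have precedents. Magnifying the normal coordinate near a boundary underlies the differentiation of sets in measure (Khmaladze 2007; Einmahl and Khmaladze 2011). The closest counterpart of our deterministic limit is Theorem 1 of Sadhu et al. (2023), who also combine it with a central limit theorem. They study Laguerre cells, whose faces move parallel to themselves, through an analysis of the facial structure. The Hessian formula is also derived in (Liu and Pagès 2020).

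On the probabilistic side, testing a one-sided inequality at nearby points is Minty's device (Minty 1962), and summing variance bounds over geometric scales goes back at least to Huber (1967). It is well known that convexity can replace uniform convergence (Niemiro 1992; Hjort and Pollard 1993). Convexity up to a quadratic term is used to study empirical gradients in (Davis and Drusvyatskiy 2018; Nakabayashi 2026). The classical convexity argument does not apply here, since the empirical objective is not convex and the algorithm need not minimize it. We work instead at the random scale of the algorithm's own error, and obtain the rate and the limit together.

Sec. 2 fixes the notation, and Sec. 3 states the theorem. Sec. 4 shows by example that the two corrections are needed. The proof is in Sec. 5, and Sec. 6 concludes.

## 2 Problem Setting and Notation

Let $\mathcal D$ be a distribution on $\mathbb R^n$ with a continuous density $p$. We make the two regularity assumptions of (Shamir and Tishby 2010):

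- **(A1)** $\int \|x\|^2p(x)\,dx<\infty$.
- **(A2)** $p(x)\le g(\|x\|)$ for a bounded nonincreasing function $g$ with $\int_0^\infty r^ng(r)\,dr<\infty$.

For centroids $c=(c_1,\dots,c_k)\in\mathbb R^{kn}$, the objective is
$$W(c)=\int\min_i\|c_i-x\|^2p(x)\,dx .$$
The cell $C_{c,i}$ consists of the points strictly closer to $c_i$ than to any other centroid. When the centroids are distinct, the cells cover $\mathbb R^n$ up to a null set.

We write $\mathtt A_k$ for the possibly randomized *k*-means algorithm. We use only its stopping condition: every sample point is assigned to a nearest centroid, and the centroid of every nonempty cluster is the mean of that cluster. Let $S_1,S_2$ be independent i.i.d. samples of size $m$ from $\mathcal D$, with outputs $c,c'$. Their scaled distance is
$$d^m_{\mathcal D}(\mathtt A_k(S_1),\mathtt A_k(S_2))=\sqrt m\sum_{i\ne j}\mathcal D(C_{c,i}\cap C_{c',j}).\tag{1}$$

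The outputs, consistently numbered, will converge to a vector $\mu$ of distinct centroids. For $i\neq j$, let $H_{ij}$ be the hyperplane bisecting $\mu_i$ and $\mu_j$. Let $F_{ij}\subseteq H_{ij}$ be the set of points whose nearest centroids are exactly $\mu_i$ and $\mu_j$. Integrals over these sets use $(n-1)$-dimensional Lebesgue measure, which is counting measure when $n=1$.

Let $J_i:\mathbb R^n\to\mathbb R^{kn}$ place a vector in the $i$-th block, with zeros elsewhere. Define
$$a_{ij}(x)=J_i(\mu_i-x)+J_j(x-\mu_j),\qquad \nu_{ij}(dx)=\frac{p(x)\,dx}{\|\mu_i-\mu_j\|}\ \text{ on }F_{ij}.$$
Thus $a_{ji}=-a_{ij}$, $a_{ii}=0$ and $\nu_{ji}=\nu_{ij}$.

Let $M$ and $V$ be the block diagonal $kn\times kn$ matrices with blocks
$$M_i=\mathcal D(C_{\mu,i})I_n,\qquad V_i=4\int_{C_{\mu,i}}(x-\mu_i)(x-\mu_i)^\top p(x)\,dx,$$
and put
$$\Gamma=2M-2\sum_{i<j}\int a_{ij}a_{ij}^\top\,d\nu_{ij}.\tag{2}$$
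Lemma 2 will show that $\Gamma$ is the Hessian of $W$ at $\mu$.

All the boundary integrals in this paper are finite. Indeed, let $H$ be a hyperplane and $y_0$ its point nearest to the origin. Then $p(y)\le g(\|y-y_0\|)$ on $H$, and
$$\int_H(1+\|y\|)^2g(\|y-y_0\|)\,dy<\infty.\tag{3}$$
This is trivial for $n=1$. For $n\ge2$, polar coordinates around $y_0$ reduce it to $\int_0^\infty(1+r)^2r^{n-2}g(r)\,dr<\infty$, which holds by (A2).

## 3 Asymptotic Behavior of Clustering Stability

The following is Theorem 1 of (Shamir and Tishby 2010), with the two corrections described below.

**Theorem 1** *Let $\mathcal D$ have a continuous density satisfying (A1) and (A2). Suppose that the output of $\mathtt A_k$ converges in probability to a local optimum $\mu$ of $W$ with distinct centroids, and that $\Gamma$ is invertible. Then $d^m_{\mathcal D}(\mathtt A_k(S_1),\mathtt A_k(S_2))$ converges in distribution to*
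$$\sqrt2\sum_{i<j}\int_{F_{ij}}\frac{p(x)}{\|\mu_i-\mu_j\|}\left|\begin{pmatrix}\mu_i-x\\x-\mu_j\end{pmatrix}^{\!\top}\begin{pmatrix}Z_i\\Z_j\end{pmatrix}\right|dx,\qquad Z\sim\mathcal N(0,\Gamma^{-1}V\Gamma^{-1}).\tag{4}$$
*The mean of this limit is*
$$\frac2{\sqrt\pi}\sum_{i<j}\int_{F_{ij}}p(x)\frac{\Psi(x,i,j)}{\|\mu_i-\mu_j\|}\,dx,\qquad \Psi(x,i,j)=\|V^{1/2}\Gamma^{-1}a_{ij}(x)\|.\tag{5}$$

The original statement also assumes that each $V_i$ has full rank, which we do not need.

The first correction concerns $\Gamma$. Shamir and Tishby define it as the Hessian of $W$, but Eq. (6) of their manuscript omits the factor 2 in front of $M$. Our Eq. (2) agrees with Proposition 3.1 of (Liu and Pagès 2020).

The second concerns $\Psi$. Their Eq. (10) keeps only blocks $i$ and $j$ of the vector $V^{1/2}\Gamma^{-1}a_{ij}(x)$. This is exact for $k=2$, but can be too small for $k\ge3$. The last display of their proof agrees with our Eq. (5), so the other blocks are lost only in the final simplification.

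## 4 An Example

Take $n=1$ and $k=3$, and start from the uniform density on $[0,3]$. Smooth its two jumps on very short intervals. Then perturb it slightly inside $(0,1)$ and $(2,3)$ to restore its moments of order $0,1,2$ on $(-\infty,1)$ and on $(2,\infty)$. The point $\mu=(\frac12,\frac32,\frac52)$ is stationary for $W$, and
$$\Gamma=\frac16\begin{pmatrix}3&-1&0\\-1&2&-1\\0&-1&3\end{pmatrix},\qquad V=\frac19I_3,\qquad \Gamma^{-1}a_{12}(1)=-\begin{pmatrix}2\\3\\1\end{pmatrix}.$$
The Hessian $\Gamma$ is positive definite, so $\mu$ is a local minimum. Without the factor 2 in front of $M$, the middle entry would vanish and the matrix would be indefinite.

By symmetry, $\Psi=\sqrt{14}/3$ at both boundary points, so the mean of (4) is $4\sqrt{14}/(9\sqrt\pi)$. Keeping only two blocks would replace $\sqrt{14}$ by $\sqrt{13}$.

## 5 Proof of Thm. 1

The proof has three parts:

1. We compute, to first order, integrals over the points which change cluster (Lemma 1).
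2. We deduce that $\Gamma$ is the Hessian (Lemma 2), and use the stopping condition to linearize the output of the algorithm (Lemma 3).
3. We apply Lemma 1 again, this time to the two random outputs.

Throughout, $z_+=\max(z,0)$, and $K$ is a constant which may change from line to line. For positive, possibly random $r_m$, we write $X_m=o_p(r_m)$ if $X_m/r_m\to0$ in probability, and $X_m=O_p(r_m)$ if $X_m/r_m$ is bounded in probability.

**Lemma 1** *Consider deterministic sequences $t\to0^+$ and $c,c'\in\mathbb R^{kn}$ with $(c-\mu)/t\to u$ and $(c'-\mu)/t\to u'$. Let $f$ be a continuous scalar or vector function with $\|f(x)\|\le K(1+\|x\|)$. Then for $i\ne j$,*
$$\frac1t\int_{C_{c,i}\cap C_{c',j}}f(x)p(x)\,dx\ \longrightarrow\ \int f\,\big(a_{ij}\cdot(u'-u)\big)_+\,d\nu_{ij}.$$

*Proof* Put $e=(\mu_j-\mu_i)/\|\mu_j-\mu_i\|^2$, and substitute $x=y+tse$ with $y\in H_{ij}$ and $s\in\mathbb R$. The left side becomes
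$$\frac1{\|\mu_i-\mu_j\|}\int_{H_{ij}}\int_{\mathbb R}\mathbf 1\{x\in C_{c,i}\cap C_{c',j}\}\,f(x)p(x)\,ds\,dy.\tag{6}$$
Let $D_c(x)=\frac12(\|x-c_i\|^2-\|x-c_j\|^2)$. The indicator vanishes unless
$$D_c(x)<0<D_{c'}(x).\tag{7}$$
Expanding the squares and using $D_\mu(y)=0$ gives
$$\frac{D_c(x)}t=s\,(c_j-c_i)\cdot e+a_{ij}(y)\cdot\frac{c-\mu}t+\frac{\|c_i-\mu_i\|^2-\|c_j-\mu_j\|^2}{2t}.\tag{8}$$
The coefficient of $s$ tends to 1, and the last term tends to 0. The same holds for $c'$.

*Domination.* For small $t$, Eqs. (7) and (8) force $|s|\le K(1+\|y\|)$, and hence $\|f(x)\|\le K(1+\|y\|)$. Let $y_0$ be the point of $H_{ij}$ nearest to the origin. The component of $x$ orthogonal to $e$ is $y-y_0$, so $p(x)\le g(\|y-y_0\|)$. The integrand in (6) is therefore bounded in norm by
$$K(1+\|y\|)\,g(\|y-y_0\|)\,\mathbf 1\{|s|\le K(1+\|y\|)\},$$
which is integrable by (3).

*Pointwise limit.* For $l\notin\{i,j\}$, the hyperplanes $H_{il}$ and $H_{ij}$ differ, since they reflect $\mu_i$ to different points. So for almost every $y\in H_{ij}$, either some third centroid is strictly closer to $y$ than $\mu_i$ is, or all third centroids are strictly farther. Fix such a $y$ and any $s$, and note that $x\to y$.

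In the first case, $y\notin F_{ij}$ and the indicator is eventually zero. In the second case, $y\in F_{ij}$ and the indicator eventually equals that of (7). By (8), for all but at most two values of $s$, it then converges to the indicator of
$$-a_{ij}(y)\cdot u'<s<-a_{ij}(y)\cdot u .$$
This interval has length $(a_{ij}(y)\cdot(u'-u))_+$. Since $f(x)p(x)\to f(y)p(y)$, dominated convergence gives the result. □

Following Pollard (1982), for $b\in\mathbb R^{kn}$ let $\Delta(b,x)=2J_j(b_j-x)$, where $b_j$ is the centroid nearest to $x$. Ties go to the smallest index. For a sample $x_1,\dots,x_m$, put
$$\Lambda(b)=\int\Delta(b,x)p(x)\,dx,\qquad \Lambda_m(b)=\frac1m\sum_{q=1}^m\Delta(b,x_q).$$
The integrand $\min_j\|b_j-x\|^2$ of $W$ is locally Lipschitz in $b$ with constant $K(1+\|x\|)$, and has gradient $\Delta(b,x)$ when $x$ lies in a cell of $b$. Differentiating under the integral gives $\nabla W=\Lambda$ wherever the centroids are distinct. In particular, $\Lambda(\mu)=0$.

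**Lemma 2** *As $h\to0$, we have $\Lambda(\mu+h)=\Gamma h+o(\|h\|)$.*

*Proof* Put $t=\|h\|$ and $b=\mu+h$. By compactness of the unit sphere, it suffices to show that $\Lambda(b)/t\to\Gamma u$ along any sequence $h\to0$ with $h/t\to u$.

On $C_{\mu,i}\cap C_{b,j}$ we have $\Delta(b,x)-\Delta(\mu,x)=2J_jh_j-2a_{ij}(x)$. Integrating,
$$\frac{\Lambda(b)}t=2\sum_j\mathcal D(C_{b,j})\frac{J_jh_j}t-\frac2t\sum_{i\ne j}\int_{C_{\mu,i}\cap C_{b,j}}a_{ij}(x)p(x)\,dx.$$
The first term tends to $2Mu$ by dominated convergence. By Lemma 1, the second tends to $-2\sum_{i\ne j}\int a_{ij}(a_{ij}\cdot u)_+\,d\nu_{ij}$. Since $a_{ji}=-a_{ij}$, the integrals for $(i,j)$ and $(j,i)$ add up to $\int a_{ij}a_{ij}^\top u\,d\nu_{ij}$. The limit is thus $\Gamma u$. □

The vector $\Delta(\mu,x)$ has mean zero and at most one nonzero block, so its covariance is $V$. By the classical central limit theorem,
$$\sqrt m\,\Lambda_m(\mu)\to\mathcal N(0,V)\quad\text{in distribution}.\tag{9}$$
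The next lemma transfers this to the centroids.

**Lemma 3** *Under the assumptions of Thm. 1, the output $c$ satisfies*
$$c-\mu=-\Gamma^{-1}\Lambda_m(\mu)+o_p(m^{-1/2}).$$

*Proof* *Step 1: the stopping condition.* We claim that
$$\Lambda_m(b)\cdot(b-c)\le2\|b-c\|^2\qquad\text{for all }b\in\mathbb R^{kn}.\tag{10}$$
Put $h=b-c$. Let $x$ be a sample point assigned to $c_i$, and let $b_j$ be its nearest centroid in $b$, as in the definition of $\Delta$. Then
$$
\begin{aligned}
0&\le\|b_i-x\|^2-\|b_j-x\|^2+\|c_j-x\|^2-\|c_i-x\|^2\\
&=2(c_i-x)\cdot h_i-\Delta(b,x)\cdot h+\|h_i\|^2+\|h_j\|^2 .
\end{aligned}
$$
The vectors $c_i-x$ sum to zero over each cluster, so averaging over the sample gives (10).

*Step 2: the gradient at a test point.* Let $r$ be the smallest of the numbers $r_l=2^l/\sqrt m$, $l=0,1,\dots$, which is at least $\|c-\mu\|$. Then
$$r\le m^{-1/2}+2\|c-\mu\|,\tag{11}$$
so $r\to0$ in probability. We claim that for each fixed $v\in\mathbb R^{kn}$,
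$$\Lambda_m(\mu+rv)=\Lambda_m(\mu)+r\Gamma v+o_p(r).\tag{12}$$

For deterministic $h$, the vector $\xi(h)=\Lambda_m(\mu+h)-\Lambda_m(\mu)-\Lambda(\mu+h)$ is an average of $m$ centered i.i.d. vectors. Hence
$$\mathbb E\|\xi(h)\|\le\frac{\sigma(h)}{\sqrt m},\qquad\text{where}\quad\sigma(h)^2=\int\|\Delta(\mu+h,x)-\Delta(\mu,x)\|^2p(x)\,dx.$$
By (A1), $\sigma$ is bounded on bounded sets. Also $\sigma(h)\to0$ as $h\to0$, by dominated convergence, because $\Delta(\cdot,x)$ is continuous at $\mu$ for almost every $x$. Summing over the possible values of $r$,
$$\mathbb E\left[\mathbf 1\{r\le1\}\frac{\|\xi(rv)\|}r\right]\le\sum_{l:\,r_l\le1}\frac{\mathbb E\|\xi(r_lv)\|}{r_l}\le\sum_{l:\,r_l\le1}2^{-l}\sigma(r_lv).$$
The $l$-th term of the last sum is at most $K2^{-l}$ and tends to zero as $m\to\infty$, so the sum tends to zero. Thus $\xi(rv)=o_p(r)$, and Lemma 2 gives (12).

*Step 3: choosing the test point.* Put
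$$w=\frac{c-\mu}r,\qquad\rho=\frac{\Lambda_m(\mu)+\Gamma(c-\mu)}r,$$
so that $\|w\|\le1$. Eq. (12) says that $\Lambda_m(\mu+rv)/r=\rho+\Gamma(v-w)+o_p(1)$. Take $b=\mu+rv$ in (10) and divide by $r^2$. Since $b-c=r(v-w)$, we get
$$\rho\cdot(v-w)\le(2+\|\Gamma\|)\,\|v-w\|^2+o_p(1),\tag{13}$$
where $\|\Gamma\|$ is the operator norm.

Fix $\eta\in(0,1)$ and a finite $\eta$-net of the ball of radius 3 around the origin. Because the net is finite, (13) holds at all its points with a common $o_p(1)$ term. If $\rho\ne0$, choose a net point $v$ within $\eta$ of $w+2\eta\rho/\|\rho\|$. Then $\rho\cdot(v-w)\ge\eta\|\rho\|$ and $\|v-w\|\le3\eta$, so
$$\|\rho\|\le9(2+\|\Gamma\|)\,\eta+o_p(1).$$
As $\eta$ is arbitrary, $\rho=o_p(1)$. In other words,
$$c-\mu=-\Gamma^{-1}\Lambda_m(\mu)+o_p(r).$$
Substituting this into (11) and using (9) gives $r\le O_p(m^{-1/2})+o_p(r)$. Hence $r=O_p(m^{-1/2})$, and the lemma follows. □

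*Proof of Thm. 1* By Lemma 3, Eq. (9) and the independence of the samples, $\sqrt m\,(c-\mu,\,c'-\mu)$ converges in distribution to a pair $(U,U')$ of independent $\mathcal N(0,\Gamma^{-1}V\Gamma^{-1})$ vectors. Skorokhod's representation states that random vectors which converge in distribution have copies, with the same laws, which converge almost surely (Billingsley 1999, Thm. 6.7). Since (1) depends only on $m,c,c'$, we may assume that the convergence is almost sure.

Apply Lemma 1 with $f=1$ and $t=m^{-1/2}$. Almost surely, (1) converges to
$$\sum_{i\ne j}\int\big(a_{ij}\cdot(U'-U)\big)_+\,d\nu_{ij}=\sum_{i<j}\int\big|a_{ij}\cdot(U'-U)\big|\,d\nu_{ij}.$$
The vector $U'-U$ has the law of $\sqrt2Z$, which proves (4).

Finally, $a_{ij}(x)\cdot Z$ is a centered normal variable with standard deviation $\Psi(x,i,j)$. Its expected absolute value is $\sqrt{2/\pi}\,\Psi(x,i,j)$, so Fubini's theorem gives (5). □

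## 6 Conclusions

The limit theorem for *k*-means stability follows from the boundary limit of Lemma 1 and the inequality (10). Lemma 1 also explains why the same vectors $a_{ij}$ and measures $\nu_{ij}$ appear in the Hessian and in the limit distribution: both describe the mass which crosses a boundary when the centroids move.

Like the original argument, ours assumes that the algorithm converges to a single solution, and gives no rate of convergence to the limit distribution. Theorem 4 of (Shamir and Tishby 2010) shows that a universal rate would require further assumptions.
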